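\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{assum}[thm]{Assumption}
\newtheorem*{probC}{Problem $(\mathcal{C}_{\theta})$}
\newtheorem*{probR}{Problem $(\mathcal{R})$}
\newtheorem*{probRn}{Problem $(\mathcal{R}_n)$}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{{\mathsf{T}}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf The minimax rate for recovering the penalty weight\\ in inverse stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately the weight of a quadratic control penalty can be recovered from $N$ independent, noise-free paths of an optimal control and its state. The control set is compact, the coefficients are known, bounded and $C^{1,1}$ in the state, and the suboptimality gap is assumed to grow at least quadratically in the weight. The diffusion may be degenerate and controlled.

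For continuously observed paths we prove that the minimax rate is $1/N$. The lower bound comes from an explicit problem that meets all the conditions of Nakano's well-posedness theorems for compact control sets. Nakano's root-finding method is much slower. Outside a null set of true weights, and provided the realized gap has positive variance, its equation has no root with probability tending to $1/2$, and otherwise the roots are off by order $N^{-1/4}$. The rate $1/N$ is attained, with exponential tails, by subtracting a stochastic integral from each summand of that equation and minimizing. If the coefficients are also Lipschitz in time, then $n$ randomized observation times per path give an error of order at most $N^{-1}+(nN)^{-1/2}$.
\end{abstract}

\section{Introduction}\label{sec:1}

In {\it inverse optimal control} one observes optimal behaviour and looks for the cost that produced it. The subject goes back to Kalman \cite{kal}, and entered reinforcement learning with Ng and Russell \cite{ng-rus}. Nakano \cite{nak} treats controlled diffusions with the cost
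\[
 \E\left[g(X(T))+\int_0^T\left(f(t,X(t))+\theta|u(t)|^2\right)dt\right],
\]
where only $\theta$ is unknown. He gives conditions for uniqueness and stability, the main one being that the optimal control visits the interior of the control set away from the origin. He then characterizes the true weight $\theta^*$ as the unique root of the suboptimality gap $\Phi(\theta)$, and proposes to solve the empirical equation formed from $N$ observed paths. No rate of convergence is given. His later papers \cite{nak-sch,nak-path} develop a duality theory for minimizing the gap, and \cite{nak-gal} obtains a sampling error of order $(\log N/N)^{1/2}$ for a related Galerkin estimator of drift potentials.

More is known about rates in discrete time. For entropy-regularized Markov decision processes, Schlaginhaufen and Kamgarpour \cite{sch-kam} bound the parameter error by order $N^{-1/2}$, and show this to be nearly optimal in the well-specified deterministic case. Without regularization, Rajaraman et al.\ \cite{raj} obtain bounds of order $1/N$ on the suboptimality of an imitating policy in finite state spaces, and Fatemi et al.\ \cite{fat} prove tight generalization bounds for static inverse optimization with noiseless data. The last two works measure the quality of the resulting decisions. We know of no minimax result for the parameter in the continuous-time problem.

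Here we determine how far the numerical method of \cite{nak} can be improved. We assume a compact control set, bounded coefficients that are $C^{1,1}$ in the state, noise-free observations, and the growth condition $\Phi(\theta)\ge c(\theta-\theta^*)^2$. The last requirement follows from the interior condition of \cite[Theorem 3.5]{nak} when the dynamics are jointly $C^{1,1}$ in state and control. Paths are observed continuously unless we say otherwise.

We first prove two lower bounds. Since $\Phi\ge0$, the root $\theta^*$ is typically a double root. For almost every $\theta^*$, if the realized gap has positive variance, Theorem \ref{thm:root} gives the limit law of the root-finding error, whose scale is $N^{-1/4}$. This scale is familiar from models with singular information; see Rotnitzky et al.\ \cite{rot}. Theorem \ref{thm:lower} shows that, for one explicit problem, no method has worst-case error of smaller order than $1/N$. That problem hides a threshold model, for which the rate $1/N$ is classical (Ibragimov and Has'minskii \cite{ibr}), behind an optimal control whose interior part does not depend on $\theta$.

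We then show that $1/N$ is attained in every problem satisfying our assumptions (Theorem \ref{thm:upper}). No logarithm is lost, and the tail is exponential, as in the lower bound. Thus an accuracy for which root finding needs order $N^4$ paths can be had from order $N$ paths. The method subtracts the martingale that is used in the dual approach to stochastic control; see Rogers \cite{rog}, Ye and Zhou \cite{ye}, and Bank and de Feo \cite{ban}. A discrete analogue of this term separates the two losses compared in \cite{sch-kam}. Our main observation is that what remains is an increasing process whose conditional expected increments are $O(|\theta-\theta^*|)$, while its mean is at least $c(\theta-\theta^*)^2$. Each path therefore refutes a wrong weight with probability at least of order $|\theta-\theta^*|$. For coefficients that are Lipschitz in time, Theorem \ref{thm:sampled} shows that $N$ randomized observation times per path are enough to keep the rate.

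Section \ref{sec:2} fixes the setting. The lower bounds are proved in Section \ref{sec:3} and the upper bounds in Section \ref{sec:4}. Section \ref{sec:5} lists what remains open.

\section{Problem formulation}\label{sec:2}

We write $a^\tp$ for the transpose of $a$, and $x^\pm=\max(\pm x,0)$. Let $W$ be an $m$-dimensional Brownian motion, $X_0$ an independent $\R^d$-valued random variable, and $\{\F(t)\}$ the augmented filtration they generate. Given $U\subset\R^k$, let $\mathcal U$ be the set of progressively measurable $U$-valued processes. The state solves
\[
 dX(t)=b(t,X(t),u(t))dt+\sigma(t,X(t),u(t))dW(t),\qquad X(0)=X_0 .
\]

\begin{probC}
Find $u\in\mathcal U$ with the least value of
\[
 J_\theta[u]=\E\left[g(X(T))+\int_0^T\left(f(t,X(t))+\theta|u(t)|^2\right)dt\right].
\]
\end{probC}

The following is weaker than Assumptions 3.2 and 3.4 of \cite{nak} taken together.

\begin{assum}\label{as:1}
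\begin{enumerate}[\rm (i)]
\item $U$ is compact.
\item Each of $\varphi=b,\sigma,f,g$ is Borel, continuous in $u$ and differentiable in $x$. For some constant $C_0$ we have $|\varphi|\le C_0$ and $|D_x\varphi|\le C_0$, and $D_x\varphi$ is $C_0$-Lipschitz in $x$.
\end{enumerate}
\end{assum}

The true weight $\theta^*$ lies in a known compact interval $\Theta\subset(0,\infty)$ of length $\ell>0$. The data are $N$ independent copies of $(X^*,u^*)$, where $u^*$ is some solution of $(\mathcal C_{\theta^*})$ and $X^*$ is its state. A superscript $(j)$ denotes evaluation on the $j$-th copy. Put $L=T\max_{u\in U}|u|^2$. The letter $C$ stands for positive constants that do not depend on $\theta\in\Theta$, on sample sizes, or on small parameters.

Let $V(t,x;\theta)$ be the value function of $(\mathcal C_\theta)$. As a function of $\theta$ it is concave, nondecreasing and $L$-Lipschitz. We use the following facts from dynamic programming (Krylov \cite[Chapter 3]{kry}; for random $X_0$, condition on $X_0$). The function $V$ is continuous in $(t,x)$ and does not depend on the choice of Brownian motion or filtration. We have $\inf_uJ_\theta[u]=\E V(0,X_0;\theta)=:v(\theta)$. For $\psi=V(\cdot,\cdot\,;\theta)$, the process
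\begin{equation}\label{eq:S}
 S^\psi(t)=\psi(t,X(t))+\int_{t_0}^t\left(f(s,X(s))+\theta|u(s)|^2\right)ds
\end{equation}
is a submartingale for every initial time $t_0$, initial state and control.

The {\it realized gap} of a path $(X,u)$ is
\[
 Y(\theta)=g(X(T))+\int_0^T\left(f(t,X(t))+\theta|u(t)|^2\right)dt-V(0,X(0);\theta).
\]
It is convex and $L$-Lipschitz in $\theta$. Along $(X^*,u^*)$ its mean is
\[
 \Phi(\theta)=J_\theta[u^*]-v(\theta),
\]
which is convex and nonnegative, and vanishes at $\theta^*$.

\begin{assum}\label{as:2}
There is $c>0$ such that $\Phi(\theta)\ge c(\theta-\theta^*)^2$ for all $\theta\in\Theta$.
\end{assum}

For a given $\theta$, call a bounded continuous function $\psi$ on $[0,T]\times\R^d$ a {\it subsolution} if it is Lipschitz and semiconcave in $x$, uniformly in $t$, and \eqref{eq:S} is a submartingale for every initial time, initial state and control. Its superdifferential in $x$ has a closed graph and nonempty bounded values, so it has a bounded Borel selection $p^\psi$, and
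\begin{equation}\label{eq:sc}
 \psi(t,y)\le\psi(t,x)+p^\psi(t,x)^\tp(y-x)+C|y-x|^2 .
\end{equation}
Start any control from $(s,x)$. Then $\psi(s,x)\le\E\psi(t,X(t))+C(t-s)$, while $|\E X(t)-x|$ and $\E|X(t)-x|^2$ are at most $C(t-s)$. Hence \eqref{eq:sc} gives
\begin{equation}\label{eq:time}
 \psi(s,x)\le\psi(t,x)+C(t-s),\qquad s\le t.
\end{equation}

Both parts of the next lemma come from a standard second-difference estimate.

\begin{lem}\label{lem:basic}
Let Assumption $\ref{as:1}$ hold.
\begin{enumerate}[\rm (i)]
\item $V(\cdot,\cdot\,;\theta)$ is a subsolution.
\item Suppose that $b$ and $\sigma$ have bounded Lipschitz derivatives in $(x,u)\in\R^d\times\R^k$, uniformly in $t$, and that $u^*\in\mathrm{int}(U)\setminus\{0\}$ on a set of positive $dt\times d\PP$ measure. Then Assumption $\ref{as:2}$ holds.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X$ be a state process. Obtain $X^{\pm}$ by adding $\pm z$ to its initial value and $\pm w(t)$ to its control, where $|z|,|w(t)|\le\eps$. For (i) we take $w=0$, and for (ii) we take $z=0$. The Burkholder and Gronwall inequalities give $\sup_t\E|X^\pm(t)-X(t)|^4\le C\eps^4$. By Taylor's formula, each of $\varphi=b,\sigma,f,g$ satisfies
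\begin{align*}
 &|\varphi(t,X^+,u+w)+\varphi(t,X^-,u-w)-2\varphi(t,X,u)|\\
 &\qquad\le C\left(|X^++X^--2X|+|X^+-X|^2+|X^--X|^2+\eps^2\right).
\end{align*}
Applied to $b$ and $\sigma$, with Gronwall's inequality, this yields $\sup_t\E|X^++X^--2X|^2\le C\eps^4$. Applied to $f$ and $g$, it then shows that the second difference of the expected cost is at most $C\eps^2$. The first differences are at most $C\eps$. Taking nearly optimal controls proves (i).

For (ii), let $E$ be the set of $(t,\omega)$ such that $(1+\eps)u^*\in U$ whenever $|\eps|\le\eps_0$. For some $\eps_0\in(0,1)$ we have $\beta:=\E\int_0^T|u^*|^21_E\,dt>0$. Put $u^\eps=(1+\eps1_E)u^*$. The two numbers $J_{\theta^*}[u^{\pm\eps}]-J_{\theta^*}[u^*]$ are nonnegative and their sum is at most $C\eps^2$, so each is at most $C\eps^2$. With $\delta=\theta-\theta^*$,
\[
 \Phi(\theta)\ge J_\theta[u^*]-J_\theta[u^\eps]\ge-C\eps^2-\delta\eps(2+\eps)\beta .
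\]
Take $\eps=-\gamma\delta$ with $0<\gamma\le\eps_0/\ell$. Then $\Phi(\theta)\ge(\gamma\beta-C\gamma^2)\delta^2$, and the bracket is positive for small $\gamma$.
\end{proof}

\section{Lower bounds}\label{sec:3}

With exact time integrals, Problem $(\mathcal I)$ of \cite{nak} asks for a root of
\[
 \Phi_N(\theta)=\frac1N\sum_{j=1}^NY^{(j)}(\theta),
\]
and the experiments there minimize $|\Phi_N|$. Let $\tilde\theta_N$ be any measurable minimizer of $|\Phi_N|$ over $\Theta$. The concave function $v$ has a second-order Taylor expansion at almost every point, so the condition on $v$ below excludes only a null set of weights.

\begin{thm}\label{thm:root}
Let Assumptions $\ref{as:1}$ and $\ref{as:2}$ hold. Suppose that $\theta^*$ is an interior point of $\Theta$ at which $v$ has a second-order Taylor expansion, and that $Y(\theta^*)$ has standard deviation $\nu>0$. Put $\kappa=-v''(\theta^*)$. Then $\kappa>0$, and as $N\to\infty$:
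\begin{enumerate}[\rm (i)]
\item $\Phi_N$ has no root in $\Theta$ with probability tending to $1/2$, and exactly two roots with probability tending to $1/2$;
\item $N^{1/4}|\tilde\theta_N-\theta^*|$ converges in law to $(2\nu G^+/\kappa)^{1/2}$, where $G$ is standard normal.
\end{enumerate}
\end{thm}

\begin{proof}
Step (i). The function $\Phi+v$ is affine and $\Phi$ has its minimum $0$ at $\theta^*$. Hence $\Phi(\theta^*+\delta)=\kappa\delta^2/2+o(\delta^2)$, and $\kappa\ge2c$. Write
\[
 \sqrt N\,\Phi_N(\theta^*+hN^{-1/4})=\eta_N+D_N(h),\qquad \eta_N=\sqrt N\,\Phi_N(\theta^*).
\]
By the central limit theorem, $\eta_N$ converges in law to $\nu G$. The function $D_N$ is convex and $D_N(0)=0$. For fixed $h$, its mean tends to $\kappa h^2/2$ and its variance is at most $L^2h^2N^{-1/2}$. For random convex functions, pointwise convergence in probability implies uniform convergence in probability on compact sets (Pollard \cite{pol}). So $D_N(h)\to\kappa h^2/2$ in that sense.

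Step (ii). Fix $0<\eps<1<M$, and define $H>0$ by $\kappa H^2/2=M+2$. Consider the event
\[
 \eps<|\eta_N|\le M,\qquad \sup_{|h|\le H}|D_N(h)-\kappa h^2/2|\le\eps .
\]
Its probability tends to $\PP(\eps<\nu|G|\le M)$. On it, convexity gives $D_N(h)\ge M+1$ for $|h|\ge H$. Put $h_N=N^{1/4}(\tilde\theta_N-\theta^*)$.

If $\eta_N>\eps$, then $\eta_N+D_N>0$ everywhere. There is no root, and $h_N$ minimizes $D_N$. Thus $D_N(h_N)\le0$ and $\kappa h_N^2/2\le\eps$.

If $\eta_N<-\eps$, the convex function $\eta_N+D_N$ is negative at $0$ and positive at $\pm H$. It has exactly two zeros, both in $(-H,H)$, and $h_N$ is one of them.

In both cases $|\kappa h_N^2/2-\eta_N^-|\le\eps$. Letting $N\to\infty$, and then $\eps\to0$ and $M\to\infty$, proves both claims.
\end{proof}

The proof uses the Lipschitz bound on $Y$ only in $L^2$, so it also applies to the linear quadratic problem of \cite[Example 4.3]{nak}. The errors reported there are far below $N^{-1/4}$. A possible explanation, which we have not tested, is that the left-endpoint sums used there lift $\Phi_N$ above zero, so that the number computed is a minimizer of $\Phi_N$ and not a root.

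We turn to arbitrary methods. An interior value of the control often reveals $\theta$ exactly, as it does in the example just mentioned. The following construction prevents this.

\begin{ex}\label{ex:main}
Let $T=3$, $U=[0,1]$, $\Theta=[1/2,1]$, $X_0=0\in\R^3$ and $f=0$. With $\mathsf N$ the standard normal distribution function, take
\begin{gather*}
 dX_1=1_{[0,1)}(t)\,u\,dt,\qquad dX_2=1_{[1,2)}(t)\,dW,\\
 dX_3=1_{[2,3]}(t)\,(X_1-2\mathsf N(X_2))\,u^2\,dt,\qquad g(x)=x_3+\tfrac14(2-x_1)^2 .
\end{gather*}
Both $X_1$ and $X_3$ stay in $[-2,2]$, and we cut off the dependence on $x_1$ and $x_3$ smoothly outside this interval. The coefficients are then bounded and smooth in $(x,u)\in\R^3\times U$, with bounded derivatives. Assumptions 3.2 and 3.4 of \cite{nak}, which require no continuity in time, are satisfied.

For any control put $\zeta=\int_0^1u\,dt$ and $\xi=2\mathsf N(W(2)-W(1))-\zeta$. Then
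\begin{align*}
 J_\theta[u]&=\E\left[\tfrac14(2-\zeta)^2+\theta\int_0^2u^2dt+(\theta-\xi)\int_2^3u^2dt\right]\\
 &\ge\E\left[\tfrac14(2-\zeta)^2+\theta\zeta^2-(\xi-\theta)^+\right].
\end{align*}
Given $\F(1)$, the variable $\xi$ is uniform on $[-\zeta,2-\zeta]$, an interval that contains $\theta$. So $\E[(\xi-\theta)^+\mid\F(1)]=(2-\zeta-\theta)^2/4$, and
\[
 J_\theta[u]\ge\theta\,\E\left(\zeta-\tfrac14\right)^2+\tfrac{15}{16}\theta-\tfrac14\theta^2 .
\]
The cases of equality show that the optimal control is unique up to null sets:
\[
 u_\theta(t)=\tfrac14\,1_{[0,1)}(t)+1_{\{\xi>\theta\}}1_{[2,3]}(t),\qquad \xi\text{ uniform on }[-\tfrac14,\tfrac74].
\]
It lies in $\mathrm{int}(U)\setminus\{0\}$ throughout $[0,1)$, so the interior conditions of \cite{nak} hold. Moreover $v(\theta)=15\theta/16-\theta^2/4$ and $\Phi(\theta)=(\theta-\theta^*)^2/4$. Assumption \ref{as:2} holds with $c=1/4$ for every $\theta^*\in\Theta$.
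\end{ex}

Write $\PP_\theta$ for the law of the data when the true weight is $\theta$.

\begin{thm}\label{thm:lower}
In Example $\ref{ex:main}$, every estimator $\hat\theta$ based on $N$ complete paths of the state and the control satisfies
\[
 \sup_{\theta\in\Theta}\PP_\theta\left(|\hat\theta-\theta|\ge K/N\right)\ge\tfrac12e^{-2K},\qquad 0<K\le N/4 .
\]
\end{thm}

\begin{proof}
We use Le Cam's two-point argument. Let $\theta_0=1/2$ and $\theta_1=1/2+2K/N$, and generate both data sets from the same Brownian motions. The $j$-th paths coincide unless $\xi^{(j)}\in(\theta_0,\theta_1]$, which has probability $K/N$. The data sets are therefore identical with probability $(1-K/N)^N\ge e^{-2K}$. On that event the common value of $\hat\theta$ is at distance at least $K/N$ from $\theta_0$ or from $\theta_1$. So the two error probabilities add up to at least $e^{-2K}$.
\end{proof}

The bound applies a fortiori to sampled or noisy data. If $X_0$ may be random and the interior condition is not asked for, the coefficients can be smooth and autonomous.

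\begin{ex}\label{ex:smooth}
Keep $U$, $\Theta$ and $f$, and let $T=1$, $dX_1=0$, $dX_2=-X_1u^2dt$ and $g(x)=x_2$, cut off as before. Let $X_2(0)=0$ and let $X_1(0)$ be uniform on $[0,2]$. The optimal control is $1_{\{X_1(0)>\theta\}}$, and again $\Phi(\theta)=(\theta-\theta^*)^2/4$. Theorem \ref{thm:lower} holds with the same proof.
\end{ex}

Minimizing $\Phi_N$ in place of $|\Phi_N|$, in the spirit of \cite{nak-sch}, does not reach this bound. In Example \ref{ex:main} the minimizer is the projection onto $\Theta$ of $7/4-(2/N)\sum_j1_{\{\xi^{(j)}>\theta^*\}}$, whose error has exact order $N^{-1/2}$.

\section{Numerical method}\label{sec:4}

The slow rate in Theorem \ref{thm:root} comes from the fluctuation of $Y(\theta^*)$. We remove it by setting
\begin{equation}\label{eq:R}
 R(\theta)=Y(\theta)-\int_0^Tp(t,X(t);\theta)^\tp\left(dX(t)-b(t,X(t),u(t))dt\right),
\end{equation}
where $p(\cdot,\cdot\,;\theta)$ is any Borel selection of the superdifferential of $V(\cdot,\cdot\,;\theta)$ in $x$. For an integer $M\ge1$, let $\Theta_M$ consist of the $M+1$ equally spaced points of $\Theta$ that include its endpoints.

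\begin{probR}
Find a minimizer $\hat\theta_N$ of $\sum_{j=1}^NR^{(j)}(\theta)$ over $\theta\in\Theta_N$.
\end{probR}

Since $V$ need not be differentiable, It\^o's formula is unavailable, and we need some preparation. The first lemma uses Krylov's method of shaking the coefficients \cite{kry2}.

\begin{lem}\label{lem:shake}
Let Assumption $\ref{as:1}$ hold, and let $\theta\in\Theta$ and $0<\eps\le1$. There is a subsolution $\psi_\eps$, smooth in $x$ and with $D_x\psi_\eps$ continuous, such that
\[
 |\psi_\eps-V(\cdot,\cdot\,;\theta)|\le C\eps,\qquad |D_x\psi_\eps|\le C,\qquad D_x^2\psi_\eps\le CI .
\]
If $b$, $\sigma$ and $f$ are $C_0$-Lipschitz in $t$, then $\psi_\eps$ can be taken smooth in $(t,x)$, with $|\partial_t\psi_\eps|\le C$.
\end{lem}

\begin{proof}
Put $\mathcal B=\{0\}\times\{|y|\le\eps\}$ in general, and $\mathcal B=[0,\eps]\times\{|y|\le\eps\}$ in the Lipschitz case. Extend the coefficients to $t\in\R$ by their values at $0$ and $T$. Let $V^\eps$ be the value function on $[-1,T]\times\R^d$ of the problem with controls $(u,\alpha,y)\in U\times\mathcal B$ in which $b$, $\sigma$ and $f$ are evaluated at time $t+\alpha$ and position $x+y$. The terminal cost and the penalty are unchanged. Gronwall's inequality gives $|V^\eps-V|\le C\eps$ for $t\in[0,T]$. As in Lemma \ref{lem:basic}, $V^\eps$ is Lipschitz and semiconcave in $x$ and satisfies \eqref{eq:time}, with constants independent of $\eps$.

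In the Lipschitz case we also have $V^\eps(t+h,x)\le V^\eps(t,x)+Ch$. Indeed, take a control started from $(t,x)$, with state $X$, and delay both it and its Brownian motion by $h$. The new state $\tilde X$ satisfies $\E|\tilde X(s+h)-X(s)|^2\le Ch^2$ for $t\le s\le T-h$. The omitted running cost is $O(h)$, and $|\E[g(X(T))-g(X(T-h))]|\le Ch$ by Taylor's formula. Thus $V^\eps$ is Lipschitz in $t$ in this case.

Let $\chi$ be a probability measure supported in $\mathcal B$ with a smooth density, in $y$ or in $(\alpha,y)$ according to the case, and set
\[
 \psi_\eps(t,x)=\int V^\eps(t-\alpha,x-y)\,\chi(d\alpha,dy).
\]
The stated regularity and bounds follow. If $X$ is a state process of the original problem and $(\alpha,y)\in\mathcal B$ is fixed, then $s\mapsto X(s+\alpha)-y$ is a state process of the new problem, with the same running cost. Hence
\[
 V^\eps(t-\alpha,X(t)-y)+\int_{t_0}^t\left(f(s,X(s))+\theta|u(s)|^2\right)ds
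\]
is a submartingale. Integrating against $\chi$ shows that $\psi_\eps$ is a subsolution.
\end{proof}

For smooth $\psi$, part (i) of the next result is It\^o's formula. A related analytic fact, differentiability of semiconvex supersolutions in the directions of the noise, is proved for elliptic equations by Federico, Ferrari and Rosestolato \cite{fed}.

\begin{thm}\label{thm:dec}
Let Assumption $\ref{as:1}$ hold and let $\theta\in\Theta$.
\begin{enumerate}[\rm (i)]
\item For every subsolution $\psi$ and every $u\in\mathcal U$, the process
\[
 A^\psi(t)=S^\psi(t)-S^\psi(0)-\int_0^tp^\psi(s,X(s))^\tp\sigma(s,X(s),u(s))dW(s)
\]
is continuous and nondecreasing. In particular $R(\theta)=A^V(T)\ge0$.
\item There is one Borel function of the path $(X,u)$ that equals $R(\theta)$ almost surely for every $u\in\mathcal U$. Thus $\hat\theta_N$ can be chosen as a function of the data alone.
\end{enumerate}
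\end{thm}

\begin{proof}
Step (i). The submartingale $S^\psi$ is bounded and continuous. The Doob--Meyer decomposition and martingale representation give
\[
 S^\psi(t)=S^\psi(0)+\int_0^tZ^\tp dW+A(t),
\]
where $A$ is continuous, nondecreasing and square integrable, and $Z\in L^2(dt\times d\PP)$. Write $p(t)=p^\psi(t,X(t))$ and $\sigma(t)=\sigma(t,X(t),u(t))$. We must show that $\Gamma:=\sigma^\tp p-Z$ vanishes.

Let $t=s+h$ with $h>0$. By \eqref{eq:time}, and then \eqref{eq:sc} at the point $(t,X(t))$,
\[
 \psi(s,X(s))\le\psi(t,X(t))-p(t)^\tp(X(t)-X(s))+C|X(t)-X(s)|^2+Ch .
\]
The drift and the running cost are bounded, so this implies
\begin{equation}\label{eq:key}
 \Gamma(s)^\tp(W(t)-W(s))\le|e_h(s)|+A(t)-A(s)+C|X(t)-X(s)|^2+Ch,
\end{equation}
where
\begin{align*}
 e_h(s)&=(p(t)-p(s))^\tp\int_s^t\sigma(r)dW(r)+p(s)^\tp\int_s^t(\sigma(r)-\sigma(s))dW(r)\\
 &\quad-\int_s^t(Z(r)-Z(s))^\tp dW(r).
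\end{align*}
Translation in time is continuous in $L^2(dt\times d\PP)$. Applying this to $p$, $\sigma$ and $Z$, with the It\^o isometry and the Cauchy--Schwarz inequality, gives $\int_0^{T-h}\E|e_h(s)|ds=o(\sqrt h)$. Also $\int_0^{T-h}\E[A(s+h)-A(s)]ds\le h\E A(T)$. Now take positive parts and expectations in \eqref{eq:key} and integrate in $s$. Since $W(t)-W(s)$ is independent of $\F(s)$,
\[
 \sqrt{\frac h{2\pi}}\int_0^{T-h}\E|\Gamma(s)|\,ds\le o(\sqrt h)+Ch .
\]
Dividing by $\sqrt h$ and letting $h\to0$ gives $\Gamma=0$.

Step (ii). Let $\psi_\eps$ be as in Lemma \ref{lem:shake} and put $\Delta=S^{\psi_\eps}-S^V$, so that $|\Delta|\le C\eps$. Part (i) and It\^o's formula for $\Delta^2$ give
\[
 \E\int_0^T|\sigma^\tp(D_x\psi_\eps-p^V)|^2dt\le C\eps^2+C\eps\,\E\left[A^{\psi_\eps}(T)+A^V(T)\right]\le C\eps .
\]
By the Borel--Cantelli lemma, for every control the integral in \eqref{eq:R} is the almost sure limit, along $\eps=2^{-i}$, of $\int_0^T(D_x\psi_\eps)^\tp(dX-b\,dt)$. These integrands have continuous paths. For such integrands the stochastic integral is given by a single measurable function of the paths of the integrand and the integrator, whatever the semimartingale law (Karandikar \cite{kar}). This proves (ii).
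\end{proof}

We also need a form of the classical energy inequality; compare \cite[Chapter VI]{del}.

\begin{lem}\label{lem:energy}
Let $A$ be adapted, continuous and nondecreasing, with $A(0)=0$, and let $a>0$. Suppose that $\E[A(T)-A(\tau)\mid\F(\tau)]\le a$ for all stopping times $\tau\le T$. Put $Q=A(T)$ and $\mu=\E Q$. Then $\PP(Q>0)\ge\mu/a$, and
\begin{equation}\label{eq:mgf}
 \E e^{\lambda Q}\le\exp\left(\frac{\lambda\mu}{1-\lambda a}\right),\qquad -\infty<\lambda<1/a .
\end{equation}
\end{lem}

\begin{proof}
For $y\ge0$ let $H(y)=\E(Q-y)^+$ and $\tau=\inf\{t:A(t)>y\}\wedge T$. Then $\{Q>y\}=\{\tau<T\}$, and $A(\tau)=y$ on this event. Hence $H(y)\le a\PP(Q>y)$. The case $y=0$ is the first claim. Since $H'(y)=-\PP(Q>y)$ almost everywhere, we also get $H(y)\le\mu e^{-y/a}$. Therefore
\[
 \E e^{\lambda Q}=1+\lambda\mu+\lambda^2\int_0^\infty e^{\lambda y}H(y)dy\le1+\frac{\lambda\mu}{1-\lambda a}. \qedhere
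\]
\end{proof}

We can now match Theorem \ref{thm:lower}.

\begin{thm}\label{thm:upper}
Let Assumptions $\ref{as:1}$ and $\ref{as:2}$ hold, and put $\gamma=c/(12L)$. For every $N\ge1$ and $K\ge8\ell$, a solution of $(\mathcal R)$ satisfies
\[
 \PP\left(|\hat\theta_N-\theta^*|\ge K/N\right)\le\frac{4e^{-\gamma K}}{1-e^{-\gamma\ell}} .
\]
\end{thm}

\begin{proof}
Step (i). Write $S_\theta$ and $A_\theta$ for $S^V$ and $A^V$ along $(X^*,u^*)$, with weight $\theta$. Then $\E A_\theta(T)=\E R(\theta)=\Phi(\theta)$. In particular $A_{\theta^*}=0$, so $S_{\theta^*}$ is a martingale. Subtracting it from $S_\theta$, we find for every stopping time $\tau\le T$ that
\begin{align*}
 \E[A_\theta(T)-A_\theta(\tau)\mid\F(\tau)]
 &=(\theta-\theta^*)\,\E\left[\int_\tau^T|u^*|^2dt\,\Big|\,\F(\tau)\right]\\
 &\quad-\left(V(\tau,X^*(\tau);\theta)-V(\tau,X^*(\tau);\theta^*)\right).
\end{align*}
This is the difference of two numbers that both lie between $0$ and $L(\theta-\theta^*)$. Hence
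\begin{equation}\label{eq:pot}
 \E[A_\theta(T)-A_\theta(\tau)\mid\F(\tau)]\le L|\theta-\theta^*| .
\end{equation}
By Lemma \ref{lem:energy}, $Q=R(\theta)$ satisfies \eqref{eq:mgf} with $\mu=\Phi(\theta)$ and any positive $a\ge L|\theta-\theta^*|$.

Step (ii). Suppose that $Q$ and $Q'$ satisfy \eqref{eq:mgf} with the same $a$, and with means $\mu$ and $\mu'\le\mu/8$. Take $N$ independent copies of the pair. Markov's inequality with $\lambda=-1/(2a)$ and with $\lambda=1/(2a)$ gives, respectively,
\begin{align*}
 \PP\Big(\sum_jQ^{(j)}\le N\mu/2\Big)&\le\exp\Big(\frac{N\mu}{4a}-\frac{N\mu}{3a}\Big),\\
 \PP\Big(\sum_jQ'^{(j)}\ge N\mu/2\Big)&\le\exp\Big(\frac{N\mu}{8a}-\frac{N\mu}{4a}\Big).
\end{align*}
Consequently
\begin{equation}\label{eq:comp}
 \PP\Big(\sum_jQ^{(j)}\le\sum_jQ'^{(j)}\Big)\le2\exp\Big(-\frac{N\mu}{12a}\Big).
\end{equation}

Step (iii). Let $\theta\in\Theta_N$ with $\delta:=|\theta-\theta^*|\ge K/N$. Let $\theta'$ be the grid point nearest to $\theta^*$ on the closed segment from $\theta^*$ to $\theta$. Then $|\theta'-\theta^*|\le\ell/N\le\delta/8$, so convexity gives $\Phi(\theta')\le\Phi(\theta)/8$. Apply \eqref{eq:comp} to $R(\theta)$ and $R(\theta')$ with $a=L\delta$:
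\[
 \PP(\hat\theta_N=\theta)\le2\exp\Big(-\frac{N\Phi(\theta)}{12L\delta}\Big)\le2e^{-\gamma N\delta}.
\]
On each side of $\theta^*$ the values of $N\delta$ are at least $K$ and are spaced by $\ell$. Summing the two geometric series completes the proof.
\end{proof}

The bound involves only $c$, $L$ and $\ell$. The proof also shows why the usual barrier $N^{-1/2}$ is absent. By \eqref{eq:pot} and Lemma \ref{lem:energy}, the set of paths $\{R(\theta)>0\}$ has probability at least $c|\theta-\theta^*|/L$ under the observed law. It has probability zero under every control that is optimal for $\theta$. So optimal laws for different weights are never equivalent. In Example \ref{ex:main} the singular part has mass exactly $|\theta-\theta^*|/2$.

Finally we consider finitely many observation times. A control is determined only almost everywhere in time, so we randomize them. Let $\tau_i$ be uniform on $[(i-1)T/n,iT/n)$, $i=1,\dots,n$. These times are drawn independently of each other and of the paths, afresh for each path. We observe only the triples $(\tau_i,X^*(\tau_i),u^*(\tau_i))$. Put
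\[
 \rho=\frac1N+\frac1{\sqrt{nN}} .
\]
Suppose that the coefficients are Lipschitz in time. For each $\theta$, take a smooth $\psi$ from Lemma \ref{lem:shake} with $|\psi-V(\cdot,\cdot\,;\theta)|\le\rho^2$, and define
\begin{gather*}
 r_\theta(t,x,u)=\partial_t\psi+b^\tp D_x\psi+\tfrac12\mathrm{tr}(\sigma\sigma^\tp D_x^2\psi)+f+\theta|u|^2,\\
 R_n(\theta)=\frac Tn\sum_{i=1}^nr_\theta(\tau_i,X^*(\tau_i),u^*(\tau_i)).
\end{gather*}

\begin{probRn}
Find a minimizer $\hat\theta_{N,n}$ of $\sum_{j=1}^NR_n^{(j)}(\theta)$ over $\theta\in\Theta_{\lceil1/\rho\rceil}$.
\end{probRn}

\begin{thm}\label{thm:sampled}
Let Assumptions $\ref{as:1}$ and $\ref{as:2}$ hold, and let $b$, $\sigma$ and $f$ be $C_0$-Lipschitz in $t$. There is a constant $C$, depending only on $c$, $C_0$, $T$, $U$, $\Theta$ and the dimensions, such that for all $N,n\ge1$ and $K>0$,
\[
 \PP\left(|\hat\theta_{N,n}-\theta^*|\ge K\Big(\frac1N+\frac1{\sqrt{nN}}\Big)\right)\le Ce^{-K/C}.
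\]
\end{thm}

\begin{proof}
Step (i). By It\^o's formula, $A^\psi(t)=\int_0^tr_\theta(s,X^*(s),u^*(s))ds$. This process is nondecreasing, so the integrand is nonnegative almost everywhere. The bounds of Lemma \ref{lem:shake} give $r_\theta\le C_1$, with $C_1$ independent of $\rho$ and $\theta$. Put $\mu_\theta=\E R_n(\theta)=\E A^\psi(T)$. From $|\psi-V|\le\rho^2$ and \eqref{eq:pot},
\[
 |\mu_\theta-\Phi(\theta)|\le2\rho^2,\qquad
 \E[A^\psi(T)-A^\psi(\tau)\mid\F(\tau)]\le a_\theta:=L|\theta-\theta^*|+2\rho^2 .
\]
Each of the $n$ terms of $R_n(\theta)$ lies in $[0,B]$, where $B=C_1T/n$. Let $\lambda<1/(a_\theta+B)$ and $\lambda'=\lambda/(1-\lambda B)$. Convexity and the inequality $e^{\lambda B}\le1/(1-\lambda B)$ give $e^{\lambda z}\le1+\lambda'z$ for $z\in[0,B]$. Given the path, the terms are independent and their means add up to $A^\psi(T)$. Using Lemma \ref{lem:energy} we obtain
\[
 \E e^{\lambda R_n(\theta)}\le\E e^{\lambda'A^\psi(T)}
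 \le\exp\Big(\frac{\lambda'\mu_\theta}{1-\lambda'a_\theta}\Big)
 =\exp\Big(\frac{\lambda\mu_\theta}{1-\lambda(a_\theta+B)}\Big).
\]
The right side of \eqref{eq:mgf} is nondecreasing in $a$. So $R_n(\theta)$ satisfies \eqref{eq:mgf} for every $a\ge a_\theta+B$.

Step (ii). Since $\rho\le2$, the mesh of the grid lies between $\ell\rho/3$ and $\ell\rho$. Let $\theta$ be a grid point with $\delta:=|\theta-\theta^*|\ge K\rho$, and choose $\theta'$ as in the previous proof. Then $\Phi(\theta')\le(\ell/K)\Phi(\theta)$ and $\Phi(\theta)\ge cK^2\rho^2$. Hence there is $K_0\ge1$, depending only on $c$ and $\ell$, such that for $K\ge K_0$,
\[
 \mu_\theta\ge\Phi(\theta)/2,\qquad \mu_{\theta'}\le\Phi(\theta)/16\le\mu_\theta/8 .
\]
Take $a=a_\theta+B$. Because $\delta\ge\rho$, $N\rho\ge1$ and $N\rho^2\ge1/n$, we have $a\le C(\delta+1/n)\le CN\rho\delta$. Now \eqref{eq:comp} gives $\PP(\hat\theta_{N,n}=\theta)\le2e^{-\delta/(C\rho)}$. Summing over the grid proves the claim for $K\ge K_0$. Enlarging $C$ covers smaller $K$.
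\end{proof}

For $n\ge N$ the error is of order $1/N$. By Example \ref{ex:smooth}, this cannot be improved under the assumptions of Theorem \ref{thm:sampled}.

\section{Conclusion}\label{sec:5}

Under Assumptions \ref{as:1} and \ref{as:2}, the minimax error for recovering the penalty weight from $N$ complete noise-free paths has order $1/N$. The lower bound persists under the well-posedness conditions of \cite{nak} for compact control sets. Under the conditions of Theorem \ref{thm:root}, root finding achieves only $N^{-1/4}$. Like that method, ours requires solving the forward control problem; we have studied only the statistical error.

The bound $1/N$ concerns the worst case, and particular problems can be easier. Our examples use either a discontinuity in time or a random initial state, and we do not know the minimax rate when both are excluded. We also do not claim that the term $(nN)^{-1/2}$ in Theorem \ref{thm:sampled} is sharp. Upper bounds for deterministic time grids and for noisy observations are left open.

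\begin{thebibliography}{99}

\bibitem{ban} P.~Bank and F.~de Feo. Duality methods in stochastic optimal control. arXiv:2602.17823, 2026.

\bibitem{del} C.~Dellacherie and P.-A.~Meyer. {\it Probabilities and Potential B}. North-Holland, 1982.

\bibitem{fat} P.~Fatemi, H.~Maskan, S.~Sra, and P.~Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

\bibitem{fed} S.~Federico, G.~Ferrari, and M.~Rosestolato. Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control. arXiv:2501.15285, 2025.

\bibitem{ibr} I.~A.~Ibragimov and R.~Z.~Has'minskii. {\it Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{kal} R.~E.~Kalman. When is a linear control system optimal? {\it J. Basic Eng.}, 86:51--60, 1964.

\bibitem{kar} R.~L.~Karandikar. On pathwise stochastic integration. {\it Stochastic Process. Appl.}, 57:11--18, 1995.

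\bibitem{kry} N.~V.~Krylov. {\it Controlled Diffusion Processes}. Springer, 1980.

\bibitem{kry2} N.~V.~Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. {\it Probab. Theory Related Fields}, 117:1--16, 2000.

\bibitem{nak} Y.~Nakano. Inverse stochastic optimal controls. arXiv:2005.11485, 2020.

\bibitem{nak-sch} Y.~Nakano. Inverse stochastic control via generalized Schr\"odinger problems. arXiv:2601.09210, 2026.

\bibitem{nak-gal} Y.~Nakano. An inverse-stochastic-control Galerkin estimator for drift potentials. arXiv:2610.04268, 2026.

\bibitem{nak-path} Y.~Nakano. Duality and well-posedness for path-dependent inverse stochastic control. arXiv:2612.16176, 2026.

\bibitem{ng-rus} A.~Y.~Ng and S.~Russell. Algorithms for inverse reinforcement learning. In {\it Proc. 17th International Conference on Machine Learning}, 663--670, 2000.

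\bibitem{pol} D.~Pollard. Asymptotics for least absolute deviation regression estimators. {\it Econometric Theory}, 7:186--199, 1991.

\bibitem{raj} N.~Rajaraman, Y.~Han, L.~F.~Yang, K.~Ramchandran, and J.~Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.

\bibitem{rog} L.~C.~G.~Rogers. Pathwise stochastic optimal control. {\it SIAM J. Control Optim.}, 46:1116--1132, 2007.

\bibitem{rot} A.~Rotnitzky, D.~R.~Cox, M.~Bottai, and J.~Robins. Likelihood-based inference with singular information matrix. {\it Bernoulli}, 6:243--284, 2000.

\bibitem{sch-kam} A.~Schlaginhaufen and M.~Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

\bibitem{ye} F.~Ye and E.~Zhou. Information relaxation and dual formulation of controlled Markov diffusions. arXiv:1303.2388, 2013.

\end{thebibliography}

\end{document}
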